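\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]

\def\ex{\mathrm{E}\,}
\def\mse{\mathrm{MSE}}

\begin{document}

\title{A Short Proof of the Error Bound for the Grouped Estimator of a Structural Distribution Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the bound of van Es and Kolios on the mean squared error of the grouped estimator of a structural distribution function. The only property of the sample that it needs is the fourth moment of a single binomial count. For $n$ observations in $m$ groups it yields a bound of order $m/n+1/m^2$, which improves their rate $n^{-2/5}$ to $n^{-2/3}$. Their consistency and inconsistency theorems are also proved directly.
\end{abstract}

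\section{Introduction and results}

Suppose that the $n$ words of a text are drawn independently from a vocabulary of $M$ words, with probabilities $p_1,\dots,p_M$ that may depend on $M$. The {\em cell counts} $\nu_1,\dots,\nu_M$ record how often each word occurs. If most words are rare, their probabilities cannot be estimated one by one, and one asks instead how these probabilities are distributed over the vocabulary.

\begin{defn}
The structural distribution function and its natural estimator are
\[
F_M(x)=\frac1M\sum_{j=1}^M I_{[Mp_j\le x]}
\qquad\mbox{and}\qquad
\hat F_M(x)=\frac1M\sum_{j=1}^M I_{[\frac Mn\nu_j\le x]}.
\]
\end{defn}

The aim is to estimate the weak limit $F$ of $F_M$ when
\begin{equation}\label{cond}
n,M\to\infty,\qquad n/M\to\lambda\in(0,\infty).
\end{equation}
Van Es and Kolios (2002) prove three theorems on this problem. The first two confirm earlier results. The third, a bound on the mean squared error, is their main contribution and our main subject. We prove all three and keep their numbering.

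The first theorem shows that the natural estimator has the wrong limit. This goes back to Khmaladze (1988) and Klaassen and Mnatsakanov (2000).

\begin{thm}\label{thm:1}
Assume (\ref{cond}) and $F_M\stackrel{w}{\to}F$. Let $Z$ have distribution function $F$ and, given $Z$, let $Y$ be Poisson with mean $\lambda Z$. Then $\hat F_M(x)\stackrel{P}{\to}F_{Y/\lambda}(x)$ at every continuity point $x$ of the distribution function $F_{Y/\lambda}$ of $Y/\lambda$. If $n/M\ge\lambda$ eventually, this holds at every $x$.
\end{thm}

Van Es and Kolios do not state the restriction to continuity points, but it cannot be dropped in general. For $p_j=1/M$ and $n=M-1$, the value $\hat F_M(1)$ is the fraction of empty cells. This tends to $e^{-1}$, whereas $F_{Y/\lambda}(1)=2e^{-1}$.

\bigskip

The remedy of Klaassen and Mnatsakanov (2000) is to merge cells. Let $M=km$ and form $m$ groups of $k$ consecutive cells. Write $q_j$ for the total probability and $\bar\nu_j$ for the total count of group $j$, so that $\bar\nu_j$ is Binomial$(n,q_j)$. Put
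\[
F_m(x)=\frac1m\sum_{j=1}^m I_{[mq_j\le x]}
\qquad\mbox{and}\qquad
\hat F_m(x)=\frac1m\sum_{j=1}^m I_{[\frac mn\bar\nu_j\le x]}.
\]

\begin{thm}\label{thm:2}
If $m/n\to0$ and $F_m\stackrel{w}{\to}F$, then $\hat F_m(x)\stackrel{P}{\to}F(x)$ at every continuity point $x$ of $F$.
\end{thm}

Van Es and Kolios assume in addition that (\ref{cond}) holds, that $n/(m\log m)\to\infty$, and that the $mq_j$ are uniformly bounded. The weaker condition $m/n\to0$ appears in Theorem 5.1 of van Es, Klaassen and Mnatsakanov (2002), who allow unequal groups and assume a continuous limiting parent density. They bound the $L_1$ distance between $\hat F_m$ and $F_m$, without Poissonization, and then use a separate proposition to pass to pointwise convergence. They do not bound the mean squared error.

Our proofs for the grouped estimator start from one inequality. As in that paper, consider the step functions on $(0,1]$ given by
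\[
f_m(u)=mq_j,\qquad \hat f_m(u)=\frac mn\,\bar\nu_j,\qquad \frac{j-1}{m}<u\le\frac jm .
\]
Then $F_m(x)$ and $\hat F_m(x)$ are the Lebesgue measures of $\{f_m\le x\}$ and $\{\hat f_m\le x\}$. Let $h$ be any measurable function on $(0,1]$ and let $H(x)$ be the measure of $\{h\le x\}$. If exactly one of two numbers $a,b$ is at most $x$, then $|a-b|\ge|b-x|$. Therefore
\begin{equation}\label{key}
|\hat F_m(x)-H(x)|\le\int_0^1 I_{A_u}\,du,
\qquad
A_u=\big\{|\hat f_m(u)-h(u)|\ge|h(u)-x|\big\}.
\end{equation}
Each event $A_u$ involves only one count. Taking the expectation of (\ref{key}) gives Theorem \ref{thm:2}. Taking the expectation of its square gives a bound on
\[
\mse(\hat F_m(x))=\ex(\hat F_m(x)-F(x))^2 .
\]

For this bound, let the cell probabilities come from a distribution function $G$ with density $g$ on $(0,1]$, that is,
\begin{equation}\label{probs}
p_j=G(j/M)-G((j-1)/M),\qquad j=1,\dots,M.
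\end{equation}
The limit $F$ is then the distribution function of $g(U)$, with $U$ uniform on $(0,1]$.

\begin{thm}\label{thm:3}
Assume (\ref{probs}), where $g$ is Lipschitz with constant $L$, and put $B=\sup g$. Suppose that $F$ has a density bounded by $\tau$. Then, for all $m\le n$ and all $x$,
\begin{equation}\label{main}
\mse(\hat F_m(x))\le16\,\tau^2\Big(\sqrt{\frac{2Bm}{n}}+\frac Lm\Big)^2 .
\end{equation}
\end{thm}

Let us check that this contains Theorem 1.3 of van Es and Kolios. They assume (\ref{cond}) and (\ref{probs}), that $0<c\le|G''|\le L$ for some constants $c$ and $L$, and that $m\to\infty$ with $n/(m(\log m)^{1/(2\alpha)})\to\infty$ for some $0<\alpha<1/6$. With $\tau$ a bound on the density of $F$, their conclusion is
\begin{equation}\label{v1}
\mse(\hat F_m(x))\le\frac{9}{4\pi^2}(24\tau)^{4/3}\Big(\frac mn\Big)^{2/3}+\frac1{4m}
+o\Big(\Big(\frac mn\Big)^{2/3}\Big)+o\Big(\frac1m\Big)
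\end{equation}
for $m\gg n^{1/3}$, and
\begin{equation}\label{v2}
\mse(\hat F_m(x))\le\frac1{4m}+o\Big(\frac1m\Big)
\end{equation}
for $m\ll n^{1/3}$. Under their assumptions $m/n\to0$, and the mean value theorem gives $c|u-v|\le|g(u)-g(v)|\le L|u-v|$. So $g$ is Lipschitz and $F$ has a density bounded by $1/c$. By (\ref{main}),
\begin{equation}\label{order}
\sup_x\,\mse(\hat F_m(x))=O\Big(\frac mn+\frac1{m^2}\Big).
\end{equation}
The right side is $o((m/n)^{2/3})+o(1/m)$, and it is $o(1/m)$ whenever $m\ll n^{1/2}$. Thus (\ref{v1}) and (\ref{v2}) hold, even with their leading terms deleted.

The original proof of these bounds is the only one we know of. It Poissonizes the sample, expands a characteristic function, and applies Esseen's smoothing lemma with a different cutoff in each range of $m$. It then returns to the multinomial sample by two Bernstein inequalities. The proof in Section \ref{proof3} needs none of these steps. It does not separate bias from variance, and so it has no use for independent counts.

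\begin{rem}\label{sharp}
{\rm For $m$ of order $n^{1/3}$ the bound (\ref{order}) is $O(n^{-2/3})$, while the best order available from (\ref{v1}) and (\ref{v2}) is $n^{-2/5}$. If $m\to\infty$ and $m/n\to0$, the order in (\ref{order}) is exact for every $g$ covered by Theorem \ref{thm:3}; see Section \ref{techproofs}. This concerns the supremum and does not exclude a faster rate at a particular $x$.}
\end{rem}

\begin{rem}
{\rm The comparison in (\ref{key}) is a familiar device for plug-in classifiers and level set estimators, where a bound on the density of $F$ corresponds to a margin condition; see Audibert and Tsybakov (2007) and Rigollet and Vert (2009). The closest computation we know is Proposition 2.2 of Giles and Haji-Ali (2019), on nested simulation. It integrates a Chebyshev bound against a bounded density, which in our notation controls the mean of $\int I_{A_u}du$. We apply this device to the grouped estimator, and reach the mean square by integrating the square root of a fourth moment bound. No result of these papers is used below.}
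\end{rem}

\section{Proofs}\label{proofs}

The three proofs are independent of one another.

\subsection{Proof of Theorem \ref{thm:1}}

We use the classical second moment computation for occupancy numbers. Fix an integer $r\ge0$. Let $S_r$ be the fraction of cells with $\nu_j=r$, and put $z_j=Mp_j$ and $\pi_r(z)=e^{-\lambda z}(\lambda z)^r/r!$. For every fixed $K$, by (\ref{cond}),
\begin{align*}
P(\nu_i=r)&=\binom nr\Big(\frac{z_i}M\Big)^r\Big(1-\frac{z_i}M\Big)^{n-r}=\pi_r(z_i)+o(1),\\
P(\nu_i=\nu_j=r)&=\binom nr\binom{n-r}r\Big(\frac{z_iz_j}{M^2}\Big)^r\Big(1-\frac{z_i+z_j}M\Big)^{n-2r}\\
&=\pi_r(z_i)\pi_r(z_j)+o(1),
\end{align*}
uniformly over $i\ne j$ with $z_i,z_j\le K$. Since $\sum z_j=M$, at most a fraction $1/K$ of the cells have $z_j>K$. The pairs with $i=j$ form a fraction $1/M$ of all pairs. As $K$ is arbitrary, averaging over $i$ and $j$ gives
\[
\ex S_r=\int\pi_r\,dF_M+o(1),\qquad \ex S_r^2=\Big(\int\pi_r\,dF_M\Big)^2+o(1).
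\]
The function $\pi_r$ is bounded and continuous on $[0,\infty)$, so $S_r\stackrel{P}{\to}\int\pi_r\,dF=P(Y=r)$.

For large $n$ the sum $\hat F_M(x)=\sum_{r\le nx/M}S_r$ agrees with the finite sum $\sum_{r\le\lambda x}S_r$, except that a term with $r=\lambda x$ may be missing. At a continuity point of $F_{Y/\lambda}$ that term tends to zero in probability, and if $n/M\ge\lambda$ it is not missing. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:2}}

Take $h=f_m$ in (\ref{key}). For $\delta>0$ we have
\[
I_{A_u}\le I_{[|f_m(u)-x|<\delta]}+\delta^{-2}(\hat f_m(u)-f_m(u))^2 .
\]
The binomial variance gives $\ex(\hat f_m(u)-f_m(u))^2\le(m/n)f_m(u)$, and $f_m$ integrates to one. Hence
\[
\ex|\hat F_m(x)-F_m(x)|\le F_m(x+\delta)-F_m(x-\delta)+\frac{m}{n\delta^2}.
\]
Let $n\to\infty$, and then let $\delta\downarrow0$ through values for which $x\pm\delta$ are continuity points of $F$. This shows that the left side tends to zero. Since $F_m(x)\to F(x)$, the theorem follows. \hfill$\Box$

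\subsection{Proof of Theorem \ref{thm:3}}\label{proof3}

The variable $\bar\nu_j-nq_j$ is a sum of $n$ independent copies of a centred Bernoulli variable $\xi$, with $\ex\xi^4\le\ex\xi^2\le q_j\le B/m$. Also $Bn/m\ge1$, because $g$ is a density on $(0,1]$ and $m\le n$. So
\[
\ex(\bar\nu_j-nq_j)^4=n\,\ex\xi^4+3n(n-1)(\ex\xi^2)^2\le4(Bn/m)^2 ,
\]
that is, $\hat f_m(u)-f_m(u)$ has $L_4$ norm at most $\sqrt{2Bm/n}$. Next, $f_m(u)$ is the average of $g$ over an interval of length $1/m$ containing $u$, so $|f_m(u)-g(u)|\le L/m$. By the triangle inequality, for every $u$,
\[
\ex(\hat f_m(u)-g(u))^4\le s^4,\qquad\mbox{where } s=\sqrt{2Bm/n}+L/m .
\]

Now take $h=g$ in (\ref{key}), so that $H=F$. Markov's inequality gives
\[
P(A_u)^{1/2}\le\min\Big(1,\frac{s^2}{(g(u)-x)^2}\Big),
\]
where the minimum is $1$ if $g(u)=x$. Any two events satisfy $P(A_u\cap A_v)\le P(A_u)^{1/2}P(A_v)^{1/2}$, and $g(U)$ has a density bounded by $\tau$. Therefore
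\begin{align*}
\mse(\hat F_m(x))^{1/2}
&\le\Big(\int_0^1\!\!\int_0^1P(A_u\cap A_v)\,du\,dv\Big)^{1/2}
\le\int_0^1P(A_u)^{1/2}\,du\\
&\le\tau\int_{-\infty}^{\infty}\min\Big(1,\frac{s^2}{(z-x)^2}\Big)\,dz=4\tau s .
\end{align*}
This is (\ref{main}). \hfill$\Box$

\section{Technical proofs}\label{techproofs}

\subsection{Proof of Remark \ref{sharp}}

This lower bound plays no part in the proofs of the theorems. Put $\sigma=\sqrt{m/n}$, and note that $L>0$ because $F$ is continuous.

The estimator takes only multiples of $1/m$ as values. At a point where $F(x)=1/(2m)$ its mean squared error is therefore at least $1/(4m^2)$. It remains to find a lower bound of order $\sigma^2$ when $\sigma\ge L/m$.

Extend $g$ continuously to $[0,1]$ and choose $u_0$ with $g(u_0)=B$. For large $n$, the points $u\in(0,1]$ with $|u-u_0|\le\sigma/L$ form a set of measure at least $\sigma/L$. On this set $f_m(u)\ge g(u)-L/m\ge B-2\sigma$, and hence
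\[
P(\hat f_m(u)>B)\ge P(W>B/\sigma^2),
\]
where $W$ is Binomial$(n,(B-2\sigma)/m)$. The mean of $W$ is $B/\sigma^2-2/\sigma$ and its variance is asymptotic to $B/\sigma^2\to\infty$. By the central limit theorem the last probability tends to $\kappa=1-\Phi(2/\sqrt B)>0$, with $\Phi$ the standard normal distribution function. Since $F(B)=1$,
\[
\mse(\hat F_m(B))^{1/2}\ge\ex(1-\hat F_m(B))=\int_0^1P(\hat f_m(u)>B)\,du\ge(\kappa+o(1))\frac{\sigma}{L},
\]
as required. \hfill$\Box$

\section*{References}

\begin{description}

\item Audibert, J.-Y. and A.B. Tsybakov (2007), {\it Fast learning rates for plug-in classifiers}, Ann. Statist., 35, 608--633.

\item van Es, B., C.A.J. Klaassen and R.M. Mnatsakanov (2002), {\it Estimating the structural distribution function of cell probabilities}, arXiv:math/0210425.

\item van Es, B. and S. Kolios (2002), {\it Estimating a structural distribution function by grouping}, arXiv:math/0203080.

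\item Giles, M.B. and A.-L. Haji-Ali (2019), {\it Multilevel nested simulation for efficient risk estimation}, SIAM/ASA J. Uncertain. Quantif., 7, 497--525; arXiv:1802.05016.

\item Khmaladze, E.V. (1988), {\it The statistical analysis of a large number of rare events}, Report MS-R8804, CWI, Amsterdam.

\item Klaassen, C.A.J. and R.M. Mnatsakanov (2000), {\it Consistent estimation of the structural distribution function}, Scand. J. Statist., 27, 733--746.

\item Rigollet, P. and R. Vert (2009), {\it Optimal rates for plug-in estimators of density level sets}, Bernoulli, 15, 1154--1178.

\end{description}

\end{document}
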